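# The Joint Scaling Law of Weight-Decayed ReLU Networks on a Noisy Quanta Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-constrained scaling laws describe the validation loss that a model with $N$ parameters reaches on $U$ unique examples once its regularization is tuned. The Chinchilla and SoftQ laws both predict that this loss falls with $N$. We determine the tuned loss for every $N$, up to factors polynomial in the context length, for global minimizers of weight-decayed cross-entropy over ReLU networks of any fixed depth with capped logits. The data come from a random quanta source with noisy binary labels, Zipf-distributed skills, and irrelevant contexts that follow a heavier Zipf law. The loss has the SoftQ exponents until the model can hold all observed skills. It then rises by a power of $U$ to a plateau whose exponent worsens with depth. No monotone penalty on the weight norm removes the rise. We also analyze masking, for depth at least three, redundantly encoded skills, and high enough mask rates. An auxiliary masked loss leaves the plateau exponent unchanged. Training and predicting with masked inputs alone approaches the optimal exponent as the mask rate tends to one.

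## 1 Introduction

When text is scarce and compute is plentiful, a training recipe is judged by the lowest loss it can reach on a fixed corpus. Kim et al. (2026) showed that strong weight decay lowers this loss substantially, and proposed comparing recipes through their limits at infinite model size. Xu et al. (2026) studied the whole tuned envelope $L^\star(N,U)$ and fitted it with the SoftQ law. Up to constants, that law reads

$$L^\star(N,U)-E\;\asymp\;N^{-\alpha}+U^{-\alpha/(1+\alpha)}. \tag{1}$$

The exponents come from the quanta model of Michaud et al. (2023), in which skill $k$ is needed with frequency proportional to $k^{-1-\alpha}$.

This leaves two questions open. The first is about scaling. The derivation of (1) postulates that a model learns every skill that it has room for and has seen a few times. A real network can also spend its capacity on noise. What envelope does weight decay actually produce?

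The second is about regularization. Xu et al. introduce masked-input regularization (MIR), an auxiliary loss on masked inputs, and estimate that it is worth about 1.3 times the data. Can masking be worth a power of the data size?

We answer both questions for deep ReLU networks trained to global optimality. Our source combines the two models that Xu et al. discuss separately: Zipf-distributed skills and context-specific noise. The irrelevant contexts have Zipf exponent $1+\zeta$, where $0<\zeta<\alpha$. Labels are binary, logits are capped, and all rates hold up to polynomial factors in a context length $T=U^{o(1)}$.

**Finding 1: The tuned envelope is not monotone in model size.** For depth $L\ge 2$, put $\Lambda=\max\{L,2+\zeta\}$ and $\bar N=\min\{N,U^{1/(1+\zeta)}\}$. We prove matching upper and lower bounds

$$L^\star(N,U)-E\;\approx\;N^{-\alpha}+\min\left\{\frac{\bar N}{U},\ \left(\frac{\bar N^{\Lambda-2-\zeta}}{U^{\Lambda-1}}\right)^{\frac{\alpha}{1+\Lambda\alpha}}\right\}.$$

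This agrees with (1) up to $N=U^{1/(1+\alpha)}$, where it is optimal among all learners. Larger networks are polynomially worse for every value of the weight decay. The infinite-model limit is therefore not the best loss of the recipe, and its data exponent falls as depth grows.

**Finding 2: Masking can repair the exponent, but its auxiliary form does not.** Take $L\ge3$, $\zeta<1$, identifiers of $\lceil\log_2U\rceil$ tokens, and skills that are written redundantly. If the mask rate stays above $\zeta/(1+\zeta)$, tuned MIR has exactly the infinite-model exponent of tuned weight decay. Dropping the clean loss and averaging predictions over masks gives an exponent that tends to $\alpha/(1+\alpha)$ as the mask rate tends to one.

**Contributions.** (i) We prove the joint law above at every fixed depth, with a weight decay that attains it (Theorem 3.1). (ii) We determine the best envelope over all monotone penalties on the weight norm (Theorem 3.3). (iii) We separate auxiliary masking from masked-only training (Theorems 4.1 and 4.2).

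The main difficulty is the lower bound. A network might fit noise only on contexts that never recur, and so overfit harmlessly. We rule this out without describing the minimizer, by showing that no learner can tell which of its training contexts are safe to memorize.

## 2 Setup: A Noisy Quanta Source and Weight-Decayed Networks

### 2.1 Skills and Context-Specific Noise

Fix $0<\zeta<\alpha$ and $b>0$. Let $n\ge\log_2U$ and $q\ge1$ be integers such that the context length $T=(q+1)n$ is $U^{o(1)}$.

**Definition 2.1 (Noisy Quanta Source).** For each $k\in[2^n]$, independently draw a uniform sign $\varepsilon_k$ and a uniform bijection $\pi_k:[2^n]\to\{0,1\}^n$. Given these, an example $(x,y)$ is generated as follows.

1. Draw $(k,u)\in[2^n]^2$ with probability $p(k,u)\propto k^{-1-\alpha}u^{-1-\zeta}$.
2. Form $x\in\{0,1\}^T$ from the $n$ binary digits of $k-1$, each repeated $q$ times, followed by the identifier $\pi_k(u)$.
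3. Draw $y\in\{\pm1\}$ with logit $f^*(x)=b\,\varepsilon_k$.

The training set consists of $U$ independent examples. The skill $k$ determines the law of the label, and the identifier only distinguishes examples. We write

$$K_*=U^{1/(1+\alpha)},\qquad M=U^{1/(1+\zeta)}$$

for the orders of the numbers of distinct skills and distinct contexts in the training set.

### 2.2 Networks and the Tuned Envelope

Each token in $\{0,1,\mathrm{MASK}\}$ is encoded one-hot, which gives $e(x)\in\{0,1\}^{3T}$. With $\sigma$ the ReLU, a network of fixed depth $L\ge2$ computes

$$W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1e(x))\big).$$

Its logit $f_\theta(x)$ is this value clipped to $[-b-2,\,b+2]$. The class $\Theta_N$ contains the networks of any finite widths with at most $N$ nonzero weights, each of magnitude at most $U$. We allow $N=\infty$.

Let $\ell(f,y)=\log(1+e^{-yf})$ and $\|\theta\|^2=\sum_l\|W_l\|_F^2$. A *training procedure* with weight decay $\lambda\ge0$ is any rule that maps the training set to a $\hat\theta\in\Theta_N$ within $1/U$ of the infimum of

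$$\frac1U\sum_{i=1}^U\ell(f_\theta(x_i),y_i)+\lambda\|\theta\|^2. \tag{2}$$

Let $\mathcal E(\theta)$ be the population loss of $f_\theta$ minus the loss $E$ of $f^*$. The tuned envelope is

$$\mathcal E^\star(N,U)=L^\star(N,U)-E=\inf\ \mathbb E\,\mathcal E(\hat\theta).$$

The infimum is over $\lambda$ and training procedures. The expectation is over the source and the sample.

We write $X\lesssim Y$ if $X\le T^CY$ for all large $U$, where $C$ depends only on fixed parameters such as $\alpha,\zeta,b,L$, and not on $N$. We write $X\approx Y$ if both directions hold. For polylogarithmic $T$, only polylogarithmic factors are hidden.

## 3 Scaling under Tuned Weight Decay

### 3.1 The Joint Law

Define

$$\kappa=2+\zeta,\qquad \bar N=\min\{N,M\},\qquad \omega=\frac{\bar N}{U},\qquad \Psi_\Lambda=\left(\frac{\bar N^{\Lambda-\kappa}}{U^{\Lambda-1}}\right)^{\frac{\alpha}{1+\Lambda\alpha}}.$$

**Theorem 3.1 (Joint Scaling Law).** In the setting of Section 2, let $\Lambda=\max\{L,\kappa\}$. Uniformly over $1\le N\le\infty$,

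$$\mathcal E^\star(N,U)\approx N^{-\alpha}+\min\{\omega,\Psi_\Lambda\}.$$

Every training procedure attains the upper bound with $\lambda=0$ if $\omega<\Psi_\Lambda$, and with a deterministic $\lambda\approx\Psi_\Lambda^{1+1/(L\alpha)}$ otherwise. The lower bound holds even if $\lambda$ is chosen from the training set.

For $L>\kappa$ the law has four phases. Put $N_1=U^{(1+\alpha)/(1+\kappa\alpha)}$, so that $K_*<N_1<M$.

| Model size | Tuned excess loss | Trend in $N$ |
|---|---|---|
| $N\le K_*$ | $N^{-\alpha}$ | falls |
| $K_*\le N\le N_1$ | $N/U$ | rises |
| $N_1\le N\le M$ | $(N^{L-\kappa}/U^{L-1})^{\alpha/(1+L\alpha)}$ | rises more slowly |
| $N\ge M$ | $U^{-\beta_L}$, defined below | flat |

For $L\le\kappa$ the plateau already begins at $N_1$.

**Corollary 3.2 (The Infinite-Model Limit).** In the same setting, $\mathcal E^\star(\lceil K_*\rceil,U)\approx U^{-\alpha/(1+\alpha)}$, and no learner has a better exponent. For every $N\ge M$,

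$$\mathcal E^\star(N,U)\approx U^{-\beta_L},\qquad \beta_L=\frac{\alpha\,(1+\Lambda\zeta)}{(1+\zeta)(1+\Lambda\alpha)}<\frac{\alpha}{1+\alpha}.$$

The exponent $\beta_L$ is strictly decreasing for $L\ge\kappa$ and tends to $\zeta/(1+\zeta)$.

Thus no law that is nonincreasing in $N$ describes this envelope, even up to $U^{o(1)}$. For example, take $\alpha=1/2$, $\zeta=1/10$ and $L=4$. The best finite model has data exponent $1/3$, while the tuned infinite model has exponent $7/33$.

### 3.2 Other Penalties on the Weight Norm

The dependence on depth is caused by the quadratic shape of the penalty. The rise in $N$ is not.

**Theorem 3.3 (Best Norm Penalty).** In the setting of Section 2, replace $\lambda\|\theta\|^2$ in (2) by a nondecreasing function of $\|\theta\|$, with hard constraints allowed, and tune over all such functions. At every fixed depth $L\ge2$, the resulting envelope is

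$$\approx N^{-\alpha}+\min\big\{\omega,\ U^{-\alpha(1+\zeta)/(1+\kappa\alpha)}\big\}.$$

Since $\zeta<\alpha$, this plateau exponent is still smaller than $\alpha/(1+\alpha)$. On this source, limiting the number of weights is polynomially better than any such limit on their norm.

### 3.3 Intuition: Skills and Noise Draw on the Same Budget

Call $s=\max\{1,(\|\theta\|^2/L)^L\}$ the *size* of a network. A network of size $s$ can store about $\min\{N,s\}$ skills.

The same size also pays for fitting noise. Near rank $m$, the empirical label frequency of a context is off by about $(m^{1+\zeta}/U)^{1/2}$. Fitting $m$ such errors needs $m$ weights and size $m^\kappa/U$, and it lowers the training loss by $m/U$. The two resulting contributions to the validation loss are

$$B(s)=\min\{\bar N,s\}^{-\alpha},\qquad G(s)=\frac{\min\{\bar N,(Us)^{1/\kappa}\}}{U}. \tag{3}$$

Minimizing their sum gives Theorem 3.3.

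Weight decay charges only $s^{1/L}$. When $L>\kappa$, this grows more slowly than the reward $G(s)$ for fitting noise. The minimizer therefore jumps from underfitting to fitting almost as much noise as it can, and it skips the best size.

## 4 Regularization by Masking

In this section $L\ge3$, $\zeta<1$, $n=\lceil\log_2U\rceil$ and $q=n^2$. Fix $0\le r_{\min}\le r_{\max}<1$. A mask $A$ is drawn by choosing $r$ uniformly from $[r_{\min},r_{\max}]$ and then hiding each token independently with probability $r$. We write $x^A$ for the masked context. The mask treats skill tokens and identifier tokens alike.

### 4.1 Masking as an Auxiliary Loss

For a fixed weight $w>0$, MIR replaces the per-example loss in (2) by

$$\frac{\ell(f_\theta(x),y)+w\,\mathbb E_A\,\ell(f_\theta(x^A),y)}{1+w}. \tag{4}$$

**Theorem 4.1 (MIR Keeps the Exponent).** Let $N=\infty$ and train with (4).

(a) For every such mask law, the tuned expected validation value of (4) exceeds $E$ by $\approx U^{-\beta_L}$.

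(b) If $r_{\min}>\zeta/(1+\zeta)$, the tuned expected excess loss on clean inputs is also $\approx U^{-\beta_L}$.

Under the condition in (b), the visible tokens no longer separate the training contexts, so masked inputs offer little to memorize. The clean term still rewards memorization, and it sets the exponent.

### 4.2 Masking without the Clean Loss

**Theorem 4.2 (Masked-Only Training).** Let $r_{\min}>0$ and $h=\log_2(2-r_{\min})$. Train on the loss $\mathbb E_A\,\ell(f_\theta(x^A),y)$ alone, with $\lambda=0$, and predict with the logit $\mathbb E_Af_{\hat\theta}(x^A)$. For every $1\le N\le\infty$ and every training procedure, the expected excess loss on clean data is

$$\lesssim N^{-\alpha}+U^{-(1-h)\alpha/(1+\alpha)}.$$

As $r_{\min}\to1$, this bound approaches (1). For $r_{\min}$ close to one, the same masks therefore give a polynomial gain at infinite model size in Theorem 4.2 and none in Theorem 4.1.

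## 5 Related Work

**Data-constrained scaling laws.** Muennighoff et al. (2023), Kim et al. (2026) and Xu et al. (2026) fit laws for repeated data. Lovelace et al. (2026) fit an overfitting term that grows with model size. The exponents in (1) go back to Hutter (2021) and Michaud et al. (2023), whose derivations specify which skills are learned. Here this is derived from a training objective.

**Tuned regularization and model size.** Nakkiran et al. (2021) and Simon et al. (2024) show that tuned ridge penalties make larger models better in linear and random-feature settings. Defilippis et al. (2025) obtain scaling laws for shallow networks with weight decay. The closest joint law that we know is that of Girardin et al. (2026) for quadratic networks. There, tuned regularization reaches the Bayes-optimal rate once width is not the constraint. Our law covers ReLU networks of every fixed depth and shows the opposite behavior when skills are rare.

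**Norm-based learning.** Bartlett (1998), Neyshabur et al. (2015) and Golowich et al. (2018) bound generalization by the weight norm, and we use the last of these bounds. The power $2/L$ induced by weight decay is well known. Zhang and Wang (2023) use it to prove rates that improve with depth for sums of narrow networks. Ardeshir et al. (2023) and Parkinson et al. (2024) prove sample lower bounds for two-layer networks by comparing the norm needed to memorize with the norm needed to learn. We build on that comparison. With noisy labels we must also show that fitting the noise is harmful at every $N$ and $\lambda$. The square-root cost of memorization appears in Bubeck et al. (2020), and Lemma A.6 is in the spirit of Good (1953).

**Masking.** Wager et al. (2014) prove that dropout improves the exponent of a generalization bound for linear classifiers on topic models. Xu et al. (2026) prove a gain for MIR in a linear model with fixed penalties, where the context is hidden as one block. Our results concern token-level masks, deep networks and a tuned baseline.

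## 6 Discussion

On the noisy quanta source, tuned weight decay realizes the quanta exponents only up to the size at which a network can hold the observed skills. Beyond that size it loses a power of the data, so an infinite-model asymptote can understate what a recipe achieves.

The analysis has limits. It concerns global minimizers of feedforward networks without normalization, and does not contradict the monotone curves measured for transformers trained with AdamW. It does not resolve constants, such as the sharpness parameter of SoftQ or the multiplier 1.3. For $r_{\min}\le\zeta/(1+\zeta)$, which includes the value $r_{\min}=0$ selected by Xu et al., we determine the exponent of the MIR validation objective but not of the clean loss alone. Finally, Theorem 4.2 relies on redundant skill tokens and on masking at prediction time.

## References

- Ardeshir, Hsu, Sanford (2023). Intrinsic dimensionality and generalization properties of the R-norm inductive bias. COLT.
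- Bartlett (1998). The sample complexity of pattern classification with neural networks. IEEE Trans. Inf. Theory.
- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math.
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and size of the weights in memorization with two-layers neural networks. NeurIPS.
- Defilippis et al. (2025). Scaling laws and spectra of shallow neural networks in the feature learning regime. arXiv:2509.24882.
- Girardin et al. (2026). How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. COLT.
- Good (1953). The population frequencies of species and the estimation of population parameters. Biometrika.
- Hutter (2021). Learning curve theory. arXiv:2102.04074.
- Kim, Kotha, Liang, Hashimoto (2026). Pre-training under infinite compute. arXiv:2509.14786.
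- Lovelace et al. (2026). Prescriptive scaling laws for data constrained training. arXiv:2605.01640.
- Michaud, Liu, Girit, Tegmark (2023). The quantization model of neural scaling. NeurIPS.
- Muennighoff et al. (2023). Scaling data-constrained language models. NeurIPS.
- Nakkiran, Venkat, Kakade, Ma (2021). Optimal regularization can mitigate double descent. ICLR.
- Neyshabur, Tomioka, Srebro (2015). Norm-based capacity control in neural networks. COLT.
- Parkinson, Ongie, Willett, Shamir, Srebro (2024). Depth separation in norm-bounded infinite-width neural networks. COLT.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle.
- Simon, Karkada, Ghosh, Belkin (2024). More is better in modern machine learning. ICLR.
- Wager, Fithian, Wang, Liang (2014). Altitude training: strong bounds for single-layer dropout. NeurIPS.
- Xu, Wu, Cho, Hu, Wang (2026). Data-constrained language model pretraining: improved regularization and scaling laws. arXiv:2606.06888.
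- Zhang, Wang (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? ICLR.

## Appendix A: Proofs

### A.1 Notation and Standard Tools

Constants $c,C>0$ depend only on fixed parameters and may change between lines. Throughout, $U$ is large.

We treat two cases together, using a law $\nu$ on masks.

- In the *plain case*, $\nu$ is the point mass on the empty mask, and $N$ is arbitrary.
- In the *MIR case*, $\nu$ is the mixture in (4), $N=\infty$, and the assumptions of Section 4 hold.

In both cases $\nu(\emptyset)\ge c$. Let $P$ and $\hat P$ be the population and empirical laws of $(x,y)$. With $A\sim\nu$, define

$$\Delta=f_\theta(x^A)-f^*(x),\qquad \varphi_\theta=\mathbb E_A\big[\ell(f_\theta(x^A),y)-\ell(f^*(x),y)\big],$$

$$\mathcal E=P\varphi_\theta,\qquad \hat{\mathcal E}=\hat P\varphi_\theta,\qquad Q=\hat P\,\mathbb E_A\Delta^2.$$

Thus $Q$ is the squared error on the training contexts. Training minimizes $\hat{\mathcal E}+\lambda\|\theta\|^2$.

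Let $\xi=\mathbf 1\{y=1\}-P(y=1\mid x)$. Since logits are bounded, Taylor's theorem gives

$$-\xi\Delta+c\Delta^2\le\ell(f^*+\Delta,y)-\ell(f^*,y)\le-\xi\Delta+\Delta^2/8. \tag{5}$$

Hence $\mathcal E$ is within constant factors of $P\,\mathbb E_A\Delta^2$. Because $\ell$ is 1-Lipschitz, $P\varphi_\theta^2\le C\mathcal E$.

Rank the contexts as $z_1,z_2,\dots$ with probabilities $p_1\ge p_2\ge\cdots$. Since $\alpha>\zeta$, at most $\sum_k(k^{-1-\alpha}/t)^{1/(1+\zeta)}\le Ct^{-1/(1+\zeta)}$ contexts have probability at least $t$. Using the contexts of skill 1 for the lower bound, we get

$$p_j\le Cj^{-1-\zeta}\ \text{ for all }j,\qquad p_j\ge cj^{-1-\zeta}\ \text{ for }j\le2^n. \tag{6}$$

Put $Z_j=U^{-1}\sum_i\xi_i\mathbf 1\{x_i=z_j\}$. The letter $s$ denotes size, and $B,G$ are as in (3). With $S=\bar N^\kappa/U\le\bar N$,

$$G(s)=\omega\min\{1,s/S\}^{1/\kappa}\ge1/U.$$

We use three tools.

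**(T1)** Golowich et al. (2018, Theorem 1) prove the following. For depth-$L$ ReLU networks $f$ of any width with $\|W_l\|_F\le a_l$, fixed inputs $e_i$, and independent uniform signs $\epsilon_i$,

$$\mathbb E\sup_f\sum_i\epsilon_if(e_i)\le\big(\sqrt{2L\log2}+1\big)\prod_la_l\,\Big(\sum_i\|e_i\|^2\Big)^{1/2}.$$

For size at most $s$ and $m$ inputs, this is at most $C\sqrt{sTm}$. By the contraction inequality, the same bound holds after clipping and after applying $\ell$.

**(T2)** Talagrand's inequality (Bousquet, 2002) applies to uniformly bounded functions with variances at most $v$. With probability at least $1-e^{-t}$, the supremum of $|\hat P-P|$ over the class is at most twice its mean plus $C(\sqrt{vt/U}+t/U)$.

**(T3)** For $N\le M$, the class $\Theta_N$ has a $U^{-2}$-net in the supremum norm of log-cardinality at most $CN\log U$. Indeed, each layer has at most $N$ active units, so there are $U^{O(N)}$ sparsity patterns. The output is $U^{O(1)}$-Lipschitz in the weights, so a grid of spacing $U^{-O(1)}$ suffices.

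### A.2 Storing Tables and Skills

Placing two networks in parallel adds their unclipped outputs, their weight counts and their squared norms. The one-hot encoding supplies a constant input.

**Lemma A.1 (Tables).** Let $\mathcal X\subset\{0,1\}^d$ have $m$ points, where $d\le3T$, and let $g:\mathcal X\to[-t,t]$. There is a depth-$L$ network with $\lesssim m$ weights and $\|\theta\|^2\lesssim(t^2m)^{1/L}$ whose unclipped output $\tilde g$ satisfies

$$|\tilde g-g|\le t/U^2\ \text{ on }\mathcal X,\qquad|\tilde g|\le t\ \text{ off }\mathcal X.$$

If the number of weights is unrestricted, one can take $\tilde g=g\mathbf 1_{\mathcal X}$.

*Proof.* Extend $g$ by zero and expand it in parities. By Cauchy–Schwarz and Parseval, the coefficients have $\ell_1$ norm at most $(\sum_xg(x)^2)^{1/2}\le t\sqrt m$. This is the exact representation.

To sparsify it, we use Maurey's sampling argument (Pisier, 1981). Sample $8m(d+1)$ parities in proportion to the absolute coefficients, and form the unbiased average. By Hoeffding's inequality and a union bound over the cube, some outcome has uniform error at most $t/2$. Its coefficients have $\ell_1$ norm at most $t\sqrt m$.

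Repeat this step on the residual restricted to $\mathcal X$, halving $t$ each time, for $\lceil2\log_2U\rceil$ rounds. The sum satisfies both error bounds. It uses $\lesssim m$ parities, with coefficients of $\ell_1$ norm at most $2t\sqrt m$.

A parity is a piecewise linear function of a sum of coordinates. It therefore takes $O(d)$ ReLU units with weights of magnitude $O(d)$. Balancing each unit gives a two-layer network with $\|W_1\|_F\|W_2\|_F\lesssim t\sqrt m$. Carry the positive and negative parts of its output through the remaining layers, and rescale all layers to equal Frobenius norm. Then $\|\theta\|^2\lesssim(t\sqrt m)^{2/L}$. ∎

**Lemma A.2 (Skills).** For each integer $1\le K\le M$, there is a network with $\lesssim K$ weights, $\|\theta\|^2\lesssim K^{1/L}$, unclipped output of magnitude at most $b+1$, and $\mathcal E\le C(K^{-\alpha}+1/U)$. Consequently, for each $s\ge1$, some $\theta_s\in\Theta_N$ of size at most $s$ has $\mathcal E(\theta_s)\lesssim B(s)+1/U$. Both claims also hold, at every $N$, for the masked-only loss of Section 4.

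*Proof.* Apply Lemma A.1 to the map $k\mapsto b\varepsilon_k$ for $k\le K$, on the cube of $n$ skill digits. The remaining skills have mass at most $CK^{-\alpha}$.

With masks, use the first layer to decode each digit as $\sigma(v)-\sigma(v-1)$, where $v$ counts its visible copies equal to 1. This is possible because $L\ge3$, and it costs a factor $T^{O(1)}$. Decoding fails with probability at most $nr_{\max}^{\,q}\le1/U$.

For the second claim, take $K=\lfloor\min\{\bar N,s\}/T^C\rfloor$, or the zero network if this is 0. ∎

**Lemma A.3 (Underfitting).** With probability $1-o(1)$, every $\theta\in\Theta_N$ with $\min\{N,s\}\le M$ has $\mathcal E\gtrsim B(s)$.

*Proof.* Let $F_\theta(k)$ be the mean of $f_\theta(x^A)$ given skill $k$. It does not depend on the signs. Fix a power of two $v\le2M$ and an integer $K\le2^{n-1}$. Take the supremum below over networks with $\min\{N,s\}\le v$. Then

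$$\mathbb E\sup_\theta\sum_{K<k\le2K}\varepsilon_kF_\theta(k)\le C\sqrt{TvK}.$$

If $N\le\min\{v,M\}$, this follows from (T3) and Hoeffding's maximal inequality; the proof of (T3) works equally for $N\le 2M$. If $N>v$, then $s\le v$, and it follows from Jensen's inequality and (T1).

Choose $K=T^5v$. By Markov's inequality, the supremum is at most $bK/4$ for all $v$ simultaneously, with probability $1-O(1/T)$. On that event, Jensen's inequality gives

$$\mathcal E\ge cK^{-1-\alpha}\sum_{K<k\le2K}\big(F_\theta(k)-b\varepsilon_k\big)^2\ge cK^{-\alpha}.$$

Take the smallest $v\ge\min\{N,s\}$. ∎

### A.3 How Much Noise a Network Fits

**Lemma A.4 (Upper Bounds).** With probability $1-O(1/U)$, all $\theta\in\Theta_N$ and all $H\ge1$ satisfy

$$|\hat{\mathcal E}-\mathcal E|\le\mathcal E/2+T^CG(s), \tag{7}$$

$$-\hat{\mathcal E}\lesssim\sqrt{\omega\,(Q+1/U)}, \tag{8}$$

$$-\hat{\mathcal E}\lesssim\sqrt{HG(s)(\mathcal E+Q+1/U)}+H^{-\zeta/2}G(s). \tag{9}$$

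*Proof.* Condition on the source. Fix powers of two $m,s\le2M$, and split the contexts into the head $j\le m$ and the tail $j>m$.

Every head pair $(z_j,y)$ has probability at least $c/U$. Bernstein's inequality gives $|\hat P-P|\lesssim\sqrt{P/U}$ on all these pairs. By Cauchy–Schwarz, the head contributes $\lesssim\sqrt{m\mathcal E/U}$ to $|\hat{\mathcal E}-\mathcal E|$.

By (6) and Bernstein's inequality, the tail has population and empirical mass at most $Cm^{-\zeta}$. For networks of size at most $s$, move the average over masks outside the supremum. Then apply symmetrization and (T1) to the tail examples. The expected supremum of the tail deviation is $\lesssim\sqrt{sm^{-\zeta}/U}$. By (T2), the same bound holds with probability $1-U^{-2}$.

A union bound and rounding now give, for all $1\le m,s\le M$,

$$|\hat{\mathcal E}-\mathcal E|\lesssim\sqrt{m\mathcal E/U}+\sqrt{sm^{-\zeta}/U}. \tag{10}$$

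Regardless of size, we also have $|\hat{\mathcal E}-\mathcal E|\lesssim\sqrt{\omega\mathcal E}+\omega$. If $N\ge M$, take $m=M$ and bound the tail by its mass, noting that $M^{-\zeta}=\omega$. If $N<M$, apply Bernstein's inequality over the net in (T3). This proves (7) for $s\ge S$. For $s<S$, use (10) with $m=UG(s)$, where the last term equals $G(s)$.

For (8), condition also on the training contexts. By (5),

$$-\hat{\mathcal E}\le\frac1U\sum_i\xi_i\,\mathbb E_A\Delta(x_i).$$

If $N<M$, Hoeffding's inequality over the net proves (8). If $N\ge M$, the sample has at most $CM$ distinct contexts. Hoeffding's inequality gives $Z_j^2\lesssim\hat P(z_j)/U$ for each of them, and Cauchy–Schwarz proves (8).

Finally, (9) follows from (8) when $HG(s)\ge\omega$. Otherwise $s<S$ and $m=HUG(s)\le M$, and (9) follows from (10). ∎

**Lemma A.5 (Lower Bound).** There is a constant $C_0$ such that the following holds with probability $1-o(1)$. Whenever $B(s)\le T^{-C_0}G(s)$, some $\theta\in\Theta_N$ of size at most $s$ has $-\hat{\mathcal E}(\theta)\gtrsim G(s)$. Moreover, $UG(s)\ge U^c$ for these $s$.

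*Proof.* The hypothesis gives $\bar N^{-\alpha}\le\omega$, so $\bar N\ge K_*$. Thus $UG(s)\ge\min\{K_*,U^{1/\kappa}\}$.

Let $m$ be the largest power of two not exceeding $UG(s)/T^{C_1}$. For a small constant $\eta\le1/2$, put

$$t=\eta\sqrt{m^{1+\zeta}/U}\le\eta,\qquad K=\big\lceil(T^2U/m)^{1/\alpha}\big\rceil.$$

On $\{z_1,\dots,z_m\}$, set $g(z_j)=t\,\mathrm{sign}(Z_j)$ for $j>m/2$ and $g(z_j)=0$ otherwise. Let $\tilde g$ be the table from Lemma A.1, chosen as a function of $g$. In the MIR case use the exact version, which vanishes on masked inputs.

Place $\tilde g$ in parallel with the $K$-skill network of Lemma A.2. We have $m\le N/T^{C_1}$ and $t^2m\le s/T^{C_1}$. Also $K\lesssim G(s)^{-1/\alpha}\le T^{-C_0/\alpha}\min\{\bar N,s\}$. Choosing first $C_1$ and then $C_0$ large makes the sum a member of $\Theta_N$ of size at most $s$. Its output is never clipped.

Let $\Delta_0$ be the error of the skill network. By (5),

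$$\hat{\mathcal E}\le-\nu(\emptyset)\,\hat P(\xi\tilde g)+\tfrac14\hat P\tilde g^2+\Big(\big|\hat P(\xi\,\mathbb E_A\Delta_0)\big|+\tfrac14\hat P\,\mathbb E_A\Delta_0^2\Big). \tag{11}$$

We bound the terms in turn.

*The fitted contexts.* Let $V=\sum_{m/2<j\le m}|Z_j|$. Here $Up_j\ge c$, so $\mathbb EZ_j^2\ge cp_j/U$ and $\mathbb EZ_j^4\le C(p_j/U)^2$. Hölder's inequality gives $\mathbb EV\ge cm\sqrt{m^{-1-\zeta}/U}$.

Resampling one example changes $V$ by at most $2/U$, and only if the old or new context has rank in $(m/2,m]$. The Efron–Stein inequality gives $\mathrm{Var}\,V\le Cm^{-\zeta}/U$. Hence $tV\ge c\eta m/U$ with probability $1-O(1/m)$. The head contributes $tV+O(U^{-2})$ to $\hat P(\xi\tilde g)$.

*The other contexts.* The table does not depend on the labels of contexts of rank above $m$. Their contribution to $\hat P(\xi\tilde g)$ therefore has second moment at most $Ct^2m^{-\zeta}/U\le Cm/U^2$. Its magnitude is at most $m^{3/4}/U$ with probability $1-O(m^{-1/2})$.

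*The quadratic term.* The empirical mass of ranks above $m/2$ is at most $Cm^{-\zeta}$ with probability $1-U^{-2}$. Hence $\hat P\tilde g^2\le C\eta^2m/U$.

*The skills.* The bracket in (11) has mean at most $Cm/(T^2U)$. It is at most $m/(U\sqrt T)$ with probability $1-O(T^{-3/2})$.

For small $\eta$, these bounds give $\hat{\mathcal E}\le-cm/U$. The construction depends on $s$ only through $m$, which takes at most $T$ values. A union bound finishes the proof. ∎

### A.4 Why Memorization Is Never Harmless

**Lemma A.6 (Hidden Frequencies).** If $\hat\theta$ is any function of the training set, then

$$\mathbb E\,\mathcal E(\hat\theta)\ge cK_*^{-\alpha}\qquad\text{and}\qquad\mathbb E\,Q(\hat\theta)\lesssim\mathbb E\,\mathcal E(\hat\theta).$$

*Proof.* Each skill in $(K_*,2K_*]$ is absent from the sample with probability at least $c$. Its sign is then independent of the prediction. These skills have mass at least $cK_*^{-\alpha}$, which proves the first claim.

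For the second, condition on the signs. Then $D(x)=\mathbb E_A\Delta(x)^2$ is a bounded function determined by the training set. Skills $k>K_*$ contribute at most $CK_*^{-\alpha}$ to $\mathbb EQ$, which the first claim absorbs.

Put $M_k=(Uk^{-1-\alpha})^{1/(1+\zeta)}$, so that $M_k\ge1$ for $k\le K_*$. Let $\Omega$ be the event that all of the following hold.

1. Every context $x$ occurs at most $C(1+Up(x))\log U$ times.
2. Every context with $p(x)\ge3\log U/U$ occurs.
3. Every skill $k\le K_*$ has at most $J_k=\lceil CM_k\log U\rceil$ distinct observed contexts.

This event has probability $1-O(1/U)$. For item 1, use Bernstein's inequality when $Up(x)\ge1$. Otherwise $l$ or more occurrences have probability at most $Up(x)/l!$, which sums to at most $U/l!$. Item 2 is a union bound. For item 3, the number of examples of skill $k$ with $u>M_k$ has mean at most $CM_k$, and Bernstein's inequality applies.

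Fix $k\le K_*$. Let $a_1$ and $a_2$ be the sums of $p(k,u)$ and $p(k,u)^2$ over the unobserved indices $u$. On $\Omega$, item 2 gives

$$a_1\le\sum_u\min\{p(k,u),\,3\log U/U\}\lesssim M_k/U.$$

By item 3, at least $J_k$ of the indices $u\le2J_k$ are unobserved. Therefore $a_2\ge J_k\,p(k,2J_k)^2\gtrsim M_k/U^2$.

Now take an observed context $x$ of skill $k$ that occurs $l\ge1$ times. Condition on the training set and on the hidden indices of all other observed contexts. Let $F$ be the set of indices of skill $k$ that those contexts do not use. Since $\pi_k$ is uniform, all injective assignments of indices to identifiers are equally likely a priori. The conditional law of the index of $x$ is thus proportional to $p(k,u)^l$ on $F$. By log-convexity of power sums, the conditional mean of $p(x)$ is

$$\frac{\sum_Fp^{\,l+1}}{\sum_Fp^{\,l}}\ \ge\ \frac{\sum_Fp^2}{\sum_Fp}\ =\ \frac{a_2+p(x)^2}{a_1+p(x)}\ \ge\ \frac{a_2}{2a_1}.$$

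The last inequality is immediate if $p(x)\le a_1$. Otherwise it follows from $a_2\le a_1^2$. On $\Omega$, the right side is $\gtrsim1/U$.

The value $D(x)$ is fixed by the conditioning. Summing over the distinct observed contexts with $k\le K_*$ gives

$$\mathbb E\Big[\mathbf 1_\Omega\,\frac1U\sum_xD(x)\Big]\lesssim\mathbb E\sum_xp(x)D(x)\le C\,\mathbb E\,\mathcal E.$$

On $\Omega$, item 1 gives $\hat P(x)\lesssim p(x)+1/U$, so these contexts contribute $\lesssim\mathbb E\,\mathcal E$ to $\mathbb EQ$. The complement of $\Omega$ contributes $O(1/U)$. ∎

### A.5 Proofs of Theorems 3.1 and 3.3 and Corollary 3.2

Call $\theta$ *efficient* if $\hat{\mathcal E}(\theta)\le\hat{\mathcal E}(\theta')+1/U$ for all $\theta'\in\Theta_N$ with $\|\theta'\|\le\|\theta\|$. Training with any nondecreasing penalty returns an efficient network.

For $\Lambda\ge\kappa$, put $s_\Lambda=\Psi_\Lambda^{-1/\alpha}$. The definitions give

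$$\Psi_\Lambda=\omega\,(s_\Lambda/S)^{1/\Lambda},\qquad G(s)\le\omega\,(s/S)^{1/\Lambda}=\Psi_\Lambda\,(s/s_\Lambda)^{1/\Lambda}. \tag{12}$$

If $\Psi_\Lambda\le\omega$, then $1\le s_\Lambda\le S\le\bar N$, and so $G(s_\Lambda)\le B(s_\Lambda)=\Psi_\Lambda$.

**Step 1: Upper bounds.** Work on the event of Lemma A.4, whose complement contributes $O(1/U)$ to the expected loss. Lemma A.2 and (7) give

$$\hat{\mathcal E}(\theta_s)\lesssim B(s)+G(s). \tag{13}$$

With no penalty, compare $\hat\theta$ with $\theta_M$ and use (7). This gives $\mathcal E(\hat\theta)\lesssim\bar N^{-\alpha}+\omega\lesssim N^{-\alpha}+\omega$.

If $\Psi_\kappa\le\omega$, constrain the size to be at most $s_\kappa$. Then (7) and (13) give $\mathcal E(\hat\theta)\lesssim\Psi_\kappa$. This proves the upper bound of Theorem 3.3.

Now let $\Lambda=\max\{L,\kappa\}$ and suppose $\Psi_\Lambda\le\omega$. By (12), and since $\Lambda\ge L$,

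$$G(s)\le\Psi_\Lambda\big(2+s_\Lambda^{-1/L}\|\theta\|^2\big).$$

Take $\lambda=T^C\Psi_\Lambda s_\Lambda^{-1/L}$, with $C$ as in (7). Comparing with $\theta_{s_\Lambda}$, we obtain

$$\tfrac12\mathcal E(\hat\theta)\le\hat{\mathcal E}(\hat\theta)+\lambda\|\hat\theta\|^2+2T^C\Psi_\Lambda\lesssim\Psi_\Lambda.$$

This proves the upper bound of Theorem 3.1.

In the next two steps, assume the events of Lemmas A.3–A.5. They hold together with probability $1-o(1)$.

**Step 2: Efficient networks.** We claim that every efficient $\theta$ satisfies

$$\mathcal E+Q\gtrsim B(s)+G(s). \tag{14}$$

Suppose first that $B(s)>T^{-C_0}G(s)$. Then $\min\{N,s\}\le M$, since otherwise $B(s)=M^{-\alpha}$ and $G(s)=M^{-\zeta}$. Lemma A.3 gives (14).

Suppose instead that $B(s)\le T^{-C_0}G(s)$. Then $s>1$, so every network of size at most $s$ has norm at most $\|\theta\|$. Lemma A.5 and efficiency give $-\hat{\mathcal E}\gtrsim G(s)$. In (9), choose $H$ to be a power of $T$ large enough that the last term accounts for at most half of this lower bound. It follows that $\mathcal E+Q+1/U\gtrsim G(s)$. Since $UG(s)\ge U^c$, this proves (14).

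The curves $s^{-\alpha}$ and $(Us)^{1/\kappa}/U$ cross at height $\Psi_\kappa$. Thus (14) implies

$$\mathcal E+Q\gtrsim N^{-\alpha}+\min\{\omega,\Psi_\kappa\}. \tag{15}$$

**Step 3: Weight decay skips the intermediate sizes.** Let $L>\kappa$ and $\Psi_L\le\omega$. We claim that, for every $\lambda\ge0$, the size of every trained network satisfies

$$s\lesssim s_L\qquad\text{or}\qquad s\gtrsim S. \tag{16}$$

This is trivial if $S\le T^{C_0/\alpha}s_L$. Otherwise $B(S)\le T^{-C_0}G(S)$. Lemma A.5 then provides a network $\theta'$ with

$$\|\theta'\|^2\le LS^{1/L},\qquad\hat{\mathcal E}(\theta')\le-\omega/R,\qquad R=T^{O(1)}.$$

Put $\lambda_c=\omega S^{-1/L}=\Psi_Ls_L^{-1/L}$.

If $\lambda\le\lambda_c/(2LR)$, comparison with $\theta'$ gives $-\hat{\mathcal E}(\hat\theta)\gtrsim\omega$. By (7), $G(s)\gtrsim\omega$, and so $s\gtrsim S$.

If $\lambda>\lambda_c/(2LR)$, compare with $\theta_{s_L}$. By (7) and (13), $\lambda\|\hat\theta\|^2\lesssim\lambda s_L^{1/L}+G(s)$. Therefore

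$$s^{1/L}\lesssim s_L^{1/L}+\frac{G(s)}{\lambda_c}\le s_L^{1/L}+s^{1/L}\Big(\frac sS\Big)^{1/\kappa-1/L}.$$

One of the last two terms is $\gtrsim s^{1/L}$. Since $1/\kappa>1/L$, this proves (16).

In the first alternative $B(s)\gtrsim\Psi_L$, and in the second $G(s)\gtrsim\omega\ge\Psi_L$. By (14),

$$\mathcal E+Q\gtrsim N^{-\alpha}+\Psi_L. \tag{17}$$

**Step 4: Conclusion.** Take expectations in (15) and (17), and use Lemma A.6 to remove $Q$. Bound (15) gives the lower bound of Theorem 3.3, and that of Theorem 3.1 for $L\le\kappa$.

For $L>\kappa$, note that $\Psi_\Lambda\le\omega$ is equivalent to $S^{-\alpha}\le\omega$, whatever the value of $\Lambda$. Use (17) if this condition holds and (15) if it does not. The events used do not depend on $\lambda$, so $\lambda$ may be a function of the training set. This completes Theorem 3.1.

Corollary 3.2 follows by substituting $N=\lceil K_*\rceil$ and $\bar N=M$, and from the first claim of Lemma A.6. The expression for $\beta_L$ is strictly decreasing in $\Lambda$ because $\zeta<\alpha$, and it equals $\alpha/(1+\alpha)$ at $\Lambda=1$. ∎

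### A.6 Proof of Theorem 4.1

Part (a) is the MIR case of the preceding proof. The clean and masked excess losses are both nonnegative, so (a) also gives the upper bound in (b).

For the lower bound, we first show that masked inputs offer little to memorize. Fix a mask $A$ that leaves $v$ identifier tokens visible. Group contexts into *cells* according to their skill and visible identifier tokens. The error $\Delta$ is constant on each cell.

For an observed cell $I$, let $Z_I=\hat P(\xi\mathbf 1_I)$. By (5), the excess training loss $\hat{\mathcal E}_A$ under this mask satisfies, for every network,

$$-\hat{\mathcal E}_A\le\sum_I\big(Z_I\Delta_I-c\hat P(I)\Delta_I^2\big)\le C\sum_I\frac{Z_I^2}{\hat P(I)}.$$

Given the training contexts, the right side has mean at most $C/U$ times the number of observed cells.

Skill $k$ has at most $2^v$ cells, and in expectation at most $CM_k$ observed ones. For $k\le K_*$ the latter bound follows as in item 3 of Lemma A.6. For $k>K_*$ it follows from $Uk^{-1-\alpha}\le M_k$.

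Since $1-r_{\min}<1/(1+\zeta)$, Hoeffding's inequality gives $2^v\le MU^{-c}$ with probability at least $1-U^{-c}$ over the mask. For such masks, splitting at $K_0=\lceil U^{c/2}\rceil$ bounds the expected number of observed cells by

$$K_0MU^{-c}+CMK_0^{-(\alpha-\zeta)/(1+\zeta)}.$$

For all other masks it is at most $CM$. Average over masks and apply Markov's inequality. For some $c'>0$, with probability $1-o(1)$,

$$\sup_\theta\big(-\hat{\mathcal E}_{\rm masked}(\theta)\big)\le U^{-c'}M/U. \tag{18}$$

Here $S=M$, $L>\kappa$ and $\Psi_L=U^{-\beta_L}\le\omega=M/U$, so (16) applies.

If $s\lesssim s_L$, the plain case of Lemma A.3 gives $\mathcal E_{\rm clean}\gtrsim U^{-\beta_L}$.

If $s\gtrsim M$, then $B(s)\lesssim M^{-\alpha}$ and $G(s)\gtrsim M^{-\zeta}$. Lemma A.5 and efficiency give $-\hat{\mathcal E}\gtrsim M/U$ for the MIR loss. By (18), also $-\hat{\mathcal E}_{\rm clean}\gtrsim M/U$. The plain case of (8) then gives $Q_{\rm clean}\gtrsim M/U$.

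In both cases $\mathcal E_{\rm clean}+Q_{\rm clean}\gtrsim U^{-\beta_L}$. Taking expectations and applying the plain case of Lemma A.6 proves (b). ∎

### A.7 Proof of Theorem 4.2

Let $\mathcal E$ and $\hat{\mathcal E}$ now refer to the masked-only loss, and put $K=\lceil U^{(1-h)/(1+\alpha)}\rceil$. For a fixed mask $A$, use the cells of Section A.6 and define

$$\chi_A^2=\sum_{I,\,y}\frac{\big(\hat P(I,y)-P(I,y)\big)^2}{P(I,y)},$$

where $I$ ranges over the cells of skills $k\le K$. Its mean is at most $2K2^v/U$.

The excess loss under $A$ is a bounded function of $(I,y)$, with second moment at most $C\mathcal E_A$. Cauchy–Schwarz gives, for every network,

$$|\hat{\mathcal E}_A-\mathcal E_A|\le\tfrac12\mathcal E_A+C\chi_A^2+C(P+\hat P)(k>K).$$

Average over $A$, using $\mathbb E\,2^v\le(2-r_{\min})^n\le2U^h$. We obtain $|\hat{\mathcal E}-\mathcal E|\le\mathcal E/2+X$, where $X$ does not depend on the network and

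$$\mathbb EX\le C\big(KU^{h-1}+K^{-\alpha}\big)\le CU^{-(1-h)\alpha/(1+\alpha)}.$$

Comparison with the network $\theta_M$ of Lemma A.2 gives

$$\mathcal E(\hat\theta)\le3\,\mathcal E(\theta_M)+4X+2/U,\qquad\mathcal E(\theta_M)\lesssim N^{-\alpha}+U^{-\alpha/(1+\alpha)}.$$

Finally, $\ell$ is convex in the logit. The clean excess loss of the averaged predictor is therefore at most $\mathcal E(\hat\theta)$, and taking expectations proves the theorem. ∎
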